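# Optimal feature dimension for quantum kernels with reduced density matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum kernels built from reduced density matrices become scalable once they are written as inner products of short feature vectors. The deterministic quantum feature (DQF) of Nakaji, Tezuka and Yamamoto does this exactly for the inner product kernel, with $N^2$ entries per $N$-dimensional subsystem. We ask how much shorter the vectors can be when the feature map is arbitrary and an additive error $\epsilon$, uniform over all states, is allowed.

For $K$ disjoint, equally weighted subsystems of dimension $N$ and $\epsilon\le1/32$, we prove that the optimal dimension is $\Theta(K\min\{N^2,N/\epsilon^2\})$. Up to logarithms, this remains true when the two arguments of the kernel use different maps. For subsystems of bounded size, with arbitrary overlaps and weights, we give an explicit formula for the optimal trade-off between dimension and error of a single feature map, up to polylogarithmic factors in both. In this second setting, a reweighted subset of the DQF entries is nearly optimal for every kernel.

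## I. Introduction

The quantum kernel method compares data through the quantum states that encode them. Kernels defined on the full Hilbert space tend not to generalize, and kernels defined through reduced density matrices (RDMs) were introduced as a remedy [1, 2]. Training with either kind is expensive, because the Gram matrix of $M$ data has $M^2$ entries.

Nakaji, Tezuka and Yamamoto [3] addressed this cost with explicit features. Their DQF lists the Pauli expectation values of each subsystem. With $D$ features, ridge regression takes $O(MD^2)$ operations instead of $O(M^3)$. However, $K$ subsystems of dimension $N$ give $D=KN^2$. For large $K$, Ref. [3] suggests sampling the subsystems, without an error analysis. The reach of this approach thus depends on the smallest possible $D$.

The difficulty in bounding $D$ from below is that a feature map need not be linear, or even continuous. For one large subsystem, the standard rank bound for such maps [4] gives about $N/\epsilon$, while random projection uses $N/\epsilon^2$ features.

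This paper gives two results. The first closes this gap, up to a constant, for any number of disjoint subsystems of equal size and weight. In particular, DQF has optimal order exactly when $\epsilon=O(N^{-1/2})$. The second determines the optimum, up to logarithms, for every inner product kernel whose subsystems have bounded size. It shows that no feature map does much better than keeping some entries of DQF, sampling others, and discarding the rest. The upper bounds use standard random constructions, and our main contribution is the lower bounds.

Section II fixes the setting and reviews earlier bounds. Section III states the theorems and their consequences, and Section IV discusses their limits. The proofs are in the appendices.

## II. Feature representation of the kernel with RDM

### A. Preliminary

Let $\mathbf q_1,\dots,\mathbf q_K$ be subsets of $n$ qubits, and let $\rho^{(\mathbf q)}$ be the RDM of $\rho$ on $\mathbf q$. The inner product kernel of [3] is

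$$
Q(\rho,\sigma)=\sum_{k=1}^K\alpha_k\operatorname{Tr}\big(\rho^{(\mathbf q_k)}\sigma^{(\mathbf q_k)}\big),
\tag{1}
$$

where the positive weights $\alpha_k$ are normalized to sum to one. We absorb the data encoding, and any channel following it, into the state. Expanding in Pauli strings gives

$$
Q(\rho,\sigma)=\sum_P\beta_P\operatorname{Tr}(P\rho)\operatorname{Tr}(P\sigma),
\qquad
\beta_P=\sum_{k:\ \operatorname{supp}P\subseteq\mathbf q_k}\alpha_k2^{-|\mathbf q_k|}.
\tag{2}
$$

After repeated strings are merged, DQF is the vector $(\sqrt{\beta_P}\operatorname{Tr}(P\rho))_P$.

**Definition 1.** A map $z$ from states to $\mathbb R^D$ is a *feature map with error $\epsilon$* if

$$
|z(\rho)^Tz(\sigma)-Q(\rho,\sigma)|\le\epsilon\quad\text{for all }\rho,\sigma .
$$

A *feature pair with error $\epsilon$* consists of two maps $z,w$ that satisfy the same inequality with $z(\rho)^Tw(\sigma)$.

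No regularity or efficiency is assumed. Feature pairs describe all approximations of rank at most $D$, including indefinite ones. Uniform error is what a fixed map needs in order to serve every encoding and every dataset, as DQF does.

### B. Earlier bounds

Alon's bound on perturbed identity matrices [4] is the standard tool for arbitrary maps; see [5] for a recent application to the Gaussian kernel. There are $e^{\Omega(\epsilon N)}$ pure states in dimension $N$ with pairwise fidelity at most $\epsilon$. For $K=1$ and $\epsilon N\gg\log(1/\epsilon)$, this gives

$$
D=\Omega\!\left(\frac{N}{\epsilon\log(1/\epsilon)}\right).
$$

The sharp Johnson–Lindenstrauss lower bounds [6, 7] also allow nonlinear maps, but they concern specially constructed point sets. Results on widths of Schatten class embeddings [8, 9] concern sets close to ours, but require linearity in at least one argument. To our knowledge, matching bounds for arbitrary feature maps of (1) have not been published.

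## III. Optimal feature dimension

### A. Disjoint subsystems of any size

**Theorem 1.** *Let the $K$ subsystems be disjoint, each of dimension $N\ge2$, with $\alpha_k=1/K$. For $0<\epsilon\le1/32$, the least dimension of a feature map with error $\epsilon$ is*

$$
\Theta\!\left(K\min\left\{N^2,\frac N{\epsilon^2}\right\}\right).
\tag{3}
$$

*Every feature pair with error $\epsilon$ has dimension*

$$
\Omega\!\left(K\min\left\{N^2,\frac N{\epsilon^2\log^6(KN/\epsilon)}\right\}\right).
\tag{4}
$$

*All implied constants are absolute.*

The proof is in Appendix B. We parametrize states by Gaussian vectors and extract from the features a four-index tensor whose matrix rank is at most $D$. We then correlate the two states without changing the distribution of either one. This keeps the nonlinear part of the features under control. We use two such correlations, and show that a low-rank tensor with the correct partial traces is detected by at least one of them.

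### B. Overlapping subsystems of bounded size

Two parts of (2) are cheap to represent. A few Pauli strings can be kept exactly, and strings supported on a small set of qubits can be sampled efficiently. The following quantities measure what remains.

**Definition 2.** For positive integers $s$ and $D$, let

$$
\theta(s,D)=\min_{|V|\le s,\ |\mathcal F|\le D}\
\sum_{P\notin\mathcal F,\ \operatorname{supp}P\not\subseteq V}\beta_P,
\qquad
\mathcal E(D)=\max_{1\le s\le D}\sqrt{\frac sD}\;\theta(s,D).
$$

Here $V$ ranges over sets of qubits and $\mathcal F$ over sets of Pauli strings.

**Theorem 2.** *Let $Q$ be any kernel (1) on $n$ qubits with $|\mathbf q_k|\le r$ for all $k$.*

*(a) Every $D$-dimensional feature map with error $\epsilon$ satisfies*

$$
\epsilon\ge\frac{c_r\,\mathcal E(8r\,r!\,D)}{\log^{2r+2}(2n)},
\tag{5}
$$

*where $c_r>0$ depends only on $r$.*

*(b) For every $D\ge1$, some positively reweighted subset of at most $2D\log_2(2D)+4$ entries of DQF is a feature map with error $5\,\mathcal E(D)\log_2(2D)$.*

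The proof is in Appendix C. Here the correlations do change the distributions of the states. We cancel the effect of this change by a signed combination of three Gaussian distributions.

### C. Summary and consequences

For $K=1$, Ref. [3] compares the training costs $MD^2$ and $M^3$ and finds DQF advantageous when $N\lesssim\sqrt M$. By Theorem 1, uniformly accurate features extend this region to

$$
N\lesssim\max\{\sqrt M,\ \epsilon^2M\},
$$

and no further. The theorem also shows that compressing its $K$ subsystems jointly saves only a constant factor over compressing them separately.

To illustrate Theorem 2, take all pairs of qubits on a line, with weights proportional to $|i-j|^{-\gamma}$ for a fixed $\gamma$. For $n\le D\le n(n-1)$,

$$
\mathcal E(D)=
\begin{cases}
\Theta\big((n/D)^{1/2}\big),&\gamma=0,\\
\Theta\big((n/D)^{\gamma-1/2}\big),&\gamma>1.
\end{cases}
$$

For the upper estimates, let $\mathcal F$ contain the strings of shortest range, and note that $\theta(s,D)=0$ for $s\ge n$. For the lower estimates, take $s=\lfloor n/2\rfloor$. At least $9n\Delta/4$ two-qubit strings of range at most $\Delta\le n-1$ are not supported in $V$. Now choose $\Delta=n-1$ when $\gamma=0$, and $\Delta=\lceil D/n\rceil$ when $\gamma>1$.

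Thus the square-root rate of random sampling is nearly optimal for equal weights, and decaying weights give a continuum of faster optimal rates.

## IV. Discussion

For the kernels treated here, nonlinear processing of the state gives little advantage over a linear compression of DQF. Random projection is enough for equal disjoint subsystems, and selecting entries is enough for small overlapping ones.

The lower bounds concern uniform approximation. For one fixed dataset of size $M$, the Johnson–Lindenstrauss lemma gives $O(\epsilon^{-2}\log M)$ features, and restricted encodings may also allow fewer. We make no claim about shot counts, the distance kernel of [3], or the cost of finding the minimizers in Definition 2.

Theorem 2(a) is proved for a single feature map only. We have not optimized the logarithms in (4) and Theorem 2, and we have no matching bounds for overlapping subsystems of unbounded size.

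## Appendix A: Common tools

### 1. Notation and standard facts

We write $|\cdot|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms of vectors. For matrices, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ are the trace, Hilbert–Schmidt and operator norms, and $\langle X,Y\rangle=\operatorname{Tr}X^TY$. Positive constants $c,C$ may change between occurrences. They are absolute in Appendix B and depend only on $r$ in Appendix C.

In the lower bounds we may assume $\epsilon>0$. We first round the states measurably to a sufficiently fine finite net. This makes the feature maps measurable and finitely valued, and increases the error to at most $2\epsilon$.

A square-integrable vector-valued function $\phi$ of a standard Gaussian vector $g$ has Hermite coefficient matrices $\phi_j$. They satisfy $\phi_1=\mathbf E\,\phi(g)g^T$ and $\sum_j\|\phi_j\|_2^2=\|\phi\|_{L^2}^2$. For $\|X\|\le1$, we say that $g,g'$ are *coupled by $X$* if they are jointly Gaussian, each is standard, and $\mathbf E\,gg'^T=X$. Mehler's formula then gives

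$$
\mathbf E\,\phi(g)^T\psi(g')=\sum_{j\ge0}\langle\phi_j^T\psi_j,X^{\otimes j}\rangle .
\tag{A1}
$$

The noise operator $U_t$, on Gaussian or sign variables, multiplies the component of degree $j$ by $t^j$. It is an $L^2$ contraction for complex $|t|\le1$, and an averaging operator for real $|t|\le1$.

Hypercontractivity states that $\|\xi\|_{L^q}\le(q-1)^{j/2}\|\xi\|_{L^2}$ for $q\ge2$ and polynomials $\xi$ of degree $j$ in independent Gaussians and signs. Taking $q$ of order $\log(2m)$, we see that $m$ such polynomials with $L^2$ norms at most one satisfy

$$
\mathbf E\max_{i\le m}\xi_i^2\le C_j\log^j(2m).
\tag{A2}
$$

See [10] for these facts.

### 2. A scaling lemma

The following is a matrix version of the reweighting of leverage scores in [11]. We write $\operatorname{Tr}_i$ for the partial trace over factor $i$.

**Lemma 1.** *Let $Z$ be a matrix of rank at most $D$ on $\mathbb R^p\otimes\mathbb R^{p'}$, and let $\tau>0$. There are matrices $0\preceq A,B\preceq I$ and $0\preceq W\preceq A\otimes B$ with*

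$$
WZ=(A\otimes B)Z,\qquad \operatorname{Tr}W\le D,\qquad
\operatorname{Tr}(I-A)\le D/\tau,\qquad \operatorname{Tr}_2W\preceq\tau I .
$$

*In addition, one may require either of the following:*

*(i) $\operatorname{Tr}(I-B)\le D/\tau$ and $\operatorname{Tr}_1W\preceq\tau I$;*

*(ii) $B=I$.*

*Proof.* Let $S$ have $D$ columns whose span contains the range of $Z$. For $\mu>0$, maximize

$$
\tau(\log\det A-\operatorname{Tr}A+\log\det B-\operatorname{Tr}B)
-\log\det\big(\mu I+S^T(A\otimes B)S\big)
$$

over positive definite $A,B$, fixing $B=I$ in case (ii). A maximum exists, because the last term is bounded above and the first tends to $-\infty$ at the boundary and at infinity.

At the maximum, put $R=(A\otimes B)^{1/2}$ and

$$
\Pi=RS(\mu I+S^TR^2S)^{-1}S^TR .
$$

Then $0\preceq\Pi\preceq I$ and $\operatorname{Tr}\Pi\le D$. Stationarity under $A\mapsto A^{1/2}(I+X)A^{1/2}$, for symmetric $X$, gives $\operatorname{Tr}_2\Pi=\tau(I-A)$. Hence $A\preceq I$ and $\operatorname{Tr}(I-A)\le D/\tau$. In case (i), likewise $\operatorname{Tr}_1\Pi=\tau(I-B)$.

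Set $W=R\Pi R$. Then $0\preceq W\preceq A\otimes B$ and $\operatorname{Tr}W\le D$. Since $B\preceq I$,

$$
\operatorname{Tr}_2W\preceq A^{1/2}(\operatorname{Tr}_2\Pi)A^{1/2}\preceq\tau I,
$$

and similarly for $\operatorname{Tr}_1W$ in case (i). Finally,

$$
\|(A\otimes B-W)S\|\le\|(I-\Pi)RS\|\le\sqrt\mu/2 .
$$

Let $\mu\to0$ along a sequence on which $A,B,W$ converge. ∎

## Appendix B: Proof of Theorem 1

### 1. Upper bound

DQF gives $KN^2$ features. For the other bound we use the matrix deviation inequality [12, Theorem 9.1.1]. It states that a standard Gaussian matrix $G$ with $D$ rows and a bounded set $\mathcal T$ satisfy

$$
\mathbf E\sup_{x\in\mathcal T}\big||Gx|-\sqrt D\,|x|\big|
\le C\,\mathbf E\sup_{x\in\mathcal T}|g^Tx|,
$$

where $g$ is standard Gaussian.

Let $\mathcal T$ consist of the sums and differences of two DQF vectors. A standard Gaussian Hermitian $N\times N$ matrix has expected norm $O(\sqrt N)$, so the right side is $O(\sqrt{KN})$. By polarization, some realization of $G/\sqrt D$ with $D=O(KN/\epsilon^2)$ preserves all inner products of DQF vectors within $\epsilon$.

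### 2. An inequality for four-index tensors

For a real tensor $W_{abcd}$, let $\|W\|_{ab|cd}$ be its operator norm as a matrix with rows $(a,b)$ and columns $(c,d)$. Other splittings are denoted in the same way. The four norms of the type $\|W\|_{a|bcd}$ are called *one-index norms*. For independent standard Gaussian vectors $y,y'$, define

$$
\nu_1(T)=\mathbf E\Big\|\Big(\sum_{b,d}T_{abcd}y_by'_d\Big)_{ac}\Big\|_1,
\qquad
\nu_2(T)=\mathbf E\Big\|\Big(\sum_{b,c}T_{abcd}y_by'_c\Big)_{ad}\Big\|_1 .
$$

The next lemma is the second-order noncommutative Khintchine inequality of Haagerup and Pisier [13]. We include a proof by the truncation method of [14].

**Lemma 2.** *We have $|\langle T,W\rangle|\le384\,\nu_1(T)\,[W]$, where*

$$
[W]=\max\{\|W\|_{a|bcd},\|W\|_{abd|c},\|W\|_{ab|cd},\|W\|_{ad|bc}\}.
$$

*Proof.* Assume $[W]\le1$, and put $X_{ac}=\sum_{b,d}W_{abcd}y_by'_d$. In Gaussian $L^2$, multiplication by $y_b$ equals $\partial_b+\partial_b^*$. On polynomials of degree at most $q$, the gradient and its adjoint have norm at most $\sqrt{q+1}$.

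Expanding both $y_b$ and $y'_d$ in this way writes multiplication by $X$ as four terms. Each composes two such operators with one of the four matrices in $[W]$. Therefore

$$
\|X\xi\|_{L^2}\le4(q+1)\|\xi\|_{L^2}
$$

for vector polynomials $\xi$ of degree at most $q$ in each of $y,y'$. The same holds for $X^T$.

Let $Y$ be the part of the singular value decomposition of $X$ with singular values above $192$. Pointwise, $|Y\xi|\le|X^TX\xi|/192$. For $q=1$ this gives

$$
\|Y\xi\|_{L^2}\le\frac{12\cdot8}{192}\|\xi\|_{L^2}=\tfrac12\|\xi\|_{L^2}.
$$

Put $W'_{abcd}=\mathbf E\,Y_{ac}y_by'_d$. Each matrix in $[W']$ is a compression of multiplication by $Y$ on these polynomials, so $[W']\le1/2$. Splitting $X=(X-Y)+Y$ gives

$$
|\langle T,W\rangle|\le192\,\nu_1(T)+|\langle T,W'\rangle|.
$$

Take the supremum over $[W]\le1$ and rearrange. ∎

Lemma 1 gives no adequate bound on $\|W\|_{ad|bc}$. Using both $\nu_1$ and $\nu_2$ removes the need for one. This step was suggested by the operator form of weak monotonicity of quantum entropy [15].

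**Lemma 3.** *If $\|W\|_{ab|cd}$ and all one-index norms of $W$ are at most one, then*

$$
|\langle T,W\rangle|\le C\big(\nu_1(T)+\nu_2(T)\big).
$$

*Proof.* Take the singular value decomposition $W_{abcd}=\sum_i\lambda_iE_i(a,d)F_i(b,c)$. The one-index bounds say that each of

$$
\sum_i\lambda_i^2E_iE_i^T,\quad \sum_i\lambda_i^2E_i^TE_i,\quad
\sum_i\lambda_i^2F_iF_i^T,\quad \sum_i\lambda_i^2F_i^TF_i
$$

is at most $I$. Let $W_1$ contain the terms with $\lambda_i\le1$, and let $W_2$ contain the others. Both have one-index norms at most one, and $\|W_1\|_{ad|bc}\le1$.

For matrices $X,Y$, the Cauchy–Schwarz inequality gives

$$
\begin{aligned}
\Big|\sum_{a,b,c,d}(W_2)_{abcd}X_{ac}Y_{bd}\Big|
&=\Big|\sum_{\lambda_i>1}\lambda_i\langle E_i^TX,Y^TF_i\rangle\Big|\\
&\le\Big(\sum_i\lambda_i^2\|E_i^TX\|_2^2\Big)^{1/2}
\Big(\sum_i\lambda_i^2\|Y^TF_i\|_2^2\Big)^{1/2}
\le\|X\|_2\|Y\|_2 .
\end{aligned}
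$$

Thus $\|W_2\|_{ac|bd}\le1$. The same calculation with $F_i^T$ gives $\|W_2\|_{ab|cd}\le1$, and hence $\|W_1\|_{ab|cd}\le2$. Apply Lemma 2 to $W_1$, and apply it with $c,d$ exchanged to $W_2$. ∎

### 3. Reduction to Gaussian variables

Let $z,w$ be a feature pair; for a single map, $w=z$. We may assume $D\le KN^2$. Put $l=N/2$ and $p=Kl$. Split $u,v\in\mathbb R^p$ into $K$ blocks of length $l$, and write $\hat u_k=u_k/|u_k|$ and $\hat v_k=v_k/|v_k|$.

Let $\rho(u,v)$ be the product over $k$ of the pure states $(\hat u_k\oplus\hat v_k)/\sqrt2$. Any remaining qubits are in a fixed state. With independent uniform signs $s,s'$, define

$$
f(u,v)=\sqrt2\,\mathbf E\big[ss'\,z(\rho(su,s'v))\big],
\qquad
\Psi(u,v)=K^{-1/2}\bigoplus_k\hat u_k\otimes\hat v_k .
$$

Define $\tilde f$ from $w$ in the same way. These functions are odd in $u$ and odd in $v$. The $k$-th overlap equals $(\hat u_k^T\hat u'_k+\hat v_k^T\hat v'_k)^2/4$, and averaging over signs selects its cross term. Hence, for $x=(u,v)$ and $x'=(u',v')$,

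$$
|f(x)^T\tilde f(x')-\Psi(x)^T\Psi(x')|\le4\epsilon .
\tag{B1}
$$

We first show that

$$
D\ge p/19.
\tag{B2}
$$

Fix $v=v'$ and take $u,u'\in\{\pm1\}^p$, so that $\Psi(x)^T\Psi(x')=u^Tu'/p$. Greedy selection and Hoeffding's inequality give at least $e^{p/8}$ strings $u$ at pairwise Hamming distance at least $p/4$. The corresponding functions $u'\mapsto f(u,v)^T\tilde f(u',v)$ lie in a space of dimension at most $D$. By (B1), they have maximum norm at most $9/8$ and pairwise distance at least $1/4$. Comparing volumes gives $e^{p/8}\le10^D$, which proves (B2).

Now let $u,v,u',v'$ be independent standard Gaussians, and put

$$
Z_{abcd}=\mathbf E\big[f(u,v)^T\tilde f(u',v')\,u_av_bu'_cv'_d\big].
$$

As a matrix with splitting $ab|cd$, it has rank at most $D$. The corresponding matrix for $\Psi$ is

$$
Z^0=\frac{\kappa^2}{Kl^2}\sum_kI_k\otimes I_k,
\qquad
\kappa=\frac{(\mathbf E|u_1|)^2}{l}\ge\max\Big\{\frac2\pi,\,1-\frac1l\Big\},
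$$

where $I_k$ projects onto block $k$. Both partial traces of $Z^0$ equal $\kappa^2I/p$.

Let $\eta=\epsilon+l^{-1/2}$ for a single map, and let $\eta=\epsilon\log^3(KN/\epsilon)+l^{-1/2}$ for a pair. The next two subsections prove that, for all contractions $A,B$,

$$
|\langle Z-Z^0,A\otimes B\rangle|\le C\eta,
\qquad
\nu_1(Z)+\nu_2(Z)\le C\eta .
\tag{B3}
$$

### 4. Proof of (B3) for a single map

Let $\delta$ be the squared $L^2$ distance from $f$ to its bilinear part. By oddness, all its other Hermite components have degree at least four. The operator $U_{1/2}-\frac14$ integrates against signed measures of total variation at most $5/4$. Thus (B1) gives

$$
\big(\tfrac3{16}\big)^2\delta
\le\|(U_{1/2}-\tfrac14)f\|_{L^2}^2
\le\|(U_{1/2}-\tfrac14)\Psi\|_{L^2}^2+7\epsilon
\le1-\kappa^2+7\epsilon .
$$

Therefore $\delta\le C(\epsilon+1/l)$.

Couple $x,x'$ by $A\oplus B$ and apply (A1) to both terms of (B1). The degree-two terms give $\langle Z-Z^0,A\otimes B\rangle$. The other terms total at most $\delta+1-\kappa^2$ in absolute value. This proves the first part of (B3).

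For the second part, define the $D\times p$ matrices

$$
L_1(y)=\mathbf E_g\,f(g,y)g^T,\qquad L_2(y)=\mathbf E_g\,f(y,g)g^T .
$$

Fix $i,j\in\{1,2\}$. Draw $y,y'$ independently, and then couple $g,g'$ by the polar factor of $L_i(y)^TL_j(y')$. Form $x$ from $g,y$ in the order used in $L_i$, and form $x'$ from $g',y'$ in the order used in $L_j$.

The conditional law of $g'$ is always standard, so $y$ is independent of $(y',g')$. Each summand of $\Psi(x)^T\Psi(x')$ therefore contains an inner product of independent uniform unit vectors in $\mathbb R^l$. Hence $\mathbf E|\Psi(x)^T\Psi(x')|\le l^{-1/2}$.

Apply (A1) to $f(x)^Tf(x')$, conditionally on $y,y'$. The terms of degree above one contribute at most $\delta$ on average. With (B1), we obtain

$$
\mathbf E\|L_i(y)^TL_j(y')\|_1\le\zeta:=4\epsilon+l^{-1/2}+\delta .
\tag{B4}
$$

It remains to replace each $L_i$ by its linear part. For a fixed $D\times p$ matrix $X$, let $O(y)$ be the polar factor of $L_i(y)^TX$. By (B4),

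$$
\|\mathbf E\,L_i(y)O(y)\|_2^2
=\mathbf E\operatorname{Tr}\big(O(y)^TL_i(y)^TL_i(y')O(y')\big)\le\zeta .
$$

Consequently,

$$
\mathbf E\|L_i(y)^TX\|_1=\langle\mathbf E\,L_i(y)O(y),X\rangle\le\sqrt\zeta\,\|X\|_2 .
\tag{B5}
$$

Write $L_i=\bar L_i+R_i$, where $\bar L_i$ is the linear part. Then $\mathbf E\|R_i\|_2^2\le\delta$. Expanding $(L_1-R_1)^T(L_j-R_j)$ and using (B4), (B5) and the independence of $y,y'$ gives

$$
\nu_j(Z)=\mathbf E\|\bar L_1(y)^T\bar L_j(y')\|_1
\le\zeta+2\sqrt{\zeta\delta}+\delta\le C\eta .
$$

### 5. Proof of (B3) for a pair

After rounding, $z(\rho)^Tw(\sigma)$ is a finite matrix of rank at most $D$, with entries bounded by two. Choose among its rows a basis of the row space with maximal volume. By Cramer's rule, every row has coefficients in $[-1,1]$ in this basis. We may therefore refactor the matrix so that $|z|\le\sqrt D$ and $|w|\le2\sqrt D$.

The functions $F=(f,\Psi)$ and $\tilde F=(\tilde f,-\Psi)$ then satisfy

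$$
|F(x)^T\tilde F(x')|\le4\epsilon,
\qquad
\|F\|_{L^2}\|\tilde F\|_{L^2}\le\Gamma:=6KN^2 .
$$

We extract low-degree terms as in Pisier's estimate for the Rademacher projection [16]. Suppose that $\varphi$ is holomorphic and bounded by $\Gamma$ in the unit disc, and bounded by $4\epsilon$ on $(-1,1)$. Its Taylor polynomial of degree $q=\lceil\log_2(\Gamma/\epsilon)\rceil$ is then bounded by $5\epsilon$ on $[-\frac12,\frac12]$. By Bernstein's polynomial inequality, its coefficients of $t^2$ and $t^3$ have absolute value at most $Cq^3\epsilon\le C\eta$.

First let $\varphi(t)=\mathbf E\,F(x)^T\tilde F(x')$, with $x,x'$ coupled by $t(A\oplus B)$. By (A1), it has the stated properties. Its coefficient of $t^2$ is $\langle Z-Z^0,A\otimes B\rangle$, which proves the first part of (B3).

Next let $X(y,y')$ be the polar factor of the matrix defining $\nu_1(Z-Z^0)$. Let $F_j(y)$ and $\tilde F_j(y')$ be the Hermite coefficients of $F(\cdot,y)$ and $\tilde F(\cdot,y')$. Set

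$$
\varphi(t)=\sum_jt^j\,\mathbf E\big\langle(U_tF_j)(y)^T(U_t\tilde F_j)(y'),\,X(y,y')^{\otimes j}\big\rangle .
$$

This function is holomorphic in the disc and bounded by $\Gamma$, by Cauchy–Schwarz. For real $t$, (A1) expresses it as an average of values of $F^T\tilde F$, so it is bounded by $4\epsilon$. By oddness, its coefficient of $t^3$ is exactly $\nu_1(Z-Z^0)$.

Exchanging the two arguments of $\tilde F$ treats $\nu_2(Z-Z^0)$. Direct calculation gives $\nu_1(Z^0)\le l^{-1/2}$ and $\nu_2(Z^0)\le1/l$. This proves (B3).

### 6. Completion of the proof

Apply Lemma 1(i) to $Z$ with $\tau=19D/p$, which is at least one by (B2). We have

$$
A\otimes B\succeq I-(I-A)\otimes I-I\otimes(I-B).
$$

The partial traces of $Z^0$ therefore give

$$
\langle Z^0,A\otimes B\rangle\ge\kappa^2\big(1-\tfrac2{19}\big)\ge\tfrac13 .
$$

Since $0\preceq W^2\preceq W\preceq I$, both partial traces of $W^2$ are at most $\tau I$. Hence $W/\sqrt\tau$ satisfies the assumptions of Lemma 3. Using $WZ=(A\otimes B)Z$ and (B3), we find

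$$
\tfrac13\le\langle Z,A\otimes B\rangle+C\eta
=\langle Z,W\rangle+C\eta\le C\sqrt\tau\,\eta .
$$

Thus $D\ge cp/\eta^2$. The two choices of $\eta$ give the lower bounds in (3) and (4). ∎

## Appendix C: Proof of Theorem 2

### 1. Upper bound

For each power of two $s\le D$, choose $V_s,\mathcal F_s$ attaining $\theta(s,D)$. Keep all strings in $\bigcup_s\mathcal F_s$, together with the at most four strings supported in $V_1$. Assign each other string to the first $s$ for which $V_s$ contains its support.

Discard the unassigned strings. The largest $s$ exceeds $D/2$, so their total weight is at most $\sqrt2\,\mathcal E(D)$.

The strings assigned to $s\ge2$ have total weight

$$
b_s\le\theta(s/2,D)\le\sqrt{2D/s}\;\mathcal E(D).
$$

If $b_s>0$, sample $D$ of them independently with probabilities $\beta_P/b_s$, and give each sample weight $b_s/D$.

The operators $P\otimes P$ on two copies of $V_s$ commute. They have a common eigenbasis of at most $4^s$ vectors, with eigenvalues $\pm1$. By Hoeffding's inequality and a union bound, some sample approximates this class's sum $\sum\beta_PP\otimes P$ in operator norm within

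$$
3b_s\sqrt{s/D}\le3\sqrt2\,\mathcal E(D).
$$

Taking expectations in $\rho\otimes\sigma$ and summing over the classes proves part (b).

### 2. Approximately additive maps

The next lemma is a maximum-norm form of Kalton's stability estimate [17]. Its proof uses the dyadic argument of Enflo, Lindenstrauss and Pisier [18], and the Gaussian argument behind Maurey's extension theorem.

**Lemma 4.** *Let $\phi:\mathbb R^m\to\mathbb R^D$ be measurable. Suppose that $\phi(tu)=t\phi(u)$ for all real $t$, and that*

$$
|\phi(u+u')-\phi(u)-\phi(u')|\le\delta(\|u\|_\infty+\|u'\|_\infty).
$$

*Then some linear map $L$ satisfies $|\phi(u)-Lu|\le C\delta\log^{3/2}(2mD)\,\|u\|_\infty$ for all $u$.*

*Proof.* Each $u$ imposes a closed convex condition on $L\in\mathbb R^{mD}$, and the coordinate vectors together confine $L$ to a compact set. By Helly's theorem, it suffices to treat $mD+1$ vectors $u_i$ with $\|u_i\|_\infty=1$. By the minimax theorem, it then suffices to bound

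$$
\min_L\sum_i\pi_i|\phi(u_i)-Lu_i|^2
$$

for each probability vector $\pi$.

Take independent $g_i\sim N(0,\pi_i)$, and arrange the indices in a balanced binary tree. For a node $J$, put $S_J=\sum_{i\in J}g_iu_i$. If $J$ has children $J',J''$, put

$$
\Delta_J=\phi(S_J)-\phi(S_{J'})-\phi(S_{J''}).
$$

At each level, the $\Delta_J$ are independent and, by oddness, centered. By (A2),

$$
\mathbf E|\Delta_J|^2\le C\delta^2\log(2m)\sum_{i\in J}\pi_i .
$$

Write $S=\sum_ig_iu_i$. Summing over the levels gives

$$
\Big\|\sum_ig_i\phi(u_i)-\phi(S)\Big\|_{L^2}\le C\delta\log^{3/2}(2mD).
$$

The vectors $\sum_ig_i\phi(u_i)$ and $S$ are jointly Gaussian. The best mean-square predictor of the first from the second is therefore linear, say $LS$. Its error is no larger than that of $\phi(S)$, and its squared error equals $\sum_i\pi_i|\phi(u_i)-Lu_i|^2$. ∎

### 3. Reduction to one degree

We may assume $D\le(3n+1)^r$, since otherwise the right side of (5) vanishes. Put $m=3n$ and $\ell=\log(2n)$.

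For $x\in[-\frac12,\frac12]^m$, let $\rho(x)$ be the product state whose Bloch coordinates are $x$. Identify a Pauli string with the set of coordinates given by its nonidentity factors. Then $\operatorname{Tr}(P\rho(x))=\prod_{i\in P}x_i$.

Fix $1\le d\le r$. By interpolation, there is a finitely supported odd signed measure $\lambda$ on $[-\frac1{2r},\frac1{2r}]$ that extracts the linear coefficient of every polynomial of degree at most $r$. For vectors $u^j$ with $\|u^j\|_\infty=1$, define

$$
f(u^1,\dots,u^d)=\int z\Big(\rho\Big(\sum_jt_ju^j\Big)\Big)\,d\lambda(t_1)\cdots d\lambda(t_d).
$$

This function is odd in each argument. Extend it homogeneously in $u=u^1$. Restrict $v=(u^2,\dots,u^d)$ to sign vectors, and write $v^\otimes=u^2\otimes\cdots\otimes u^d$, with $v^\otimes=1$ if $d=1$.

For $|P|=d$, let $j_P$ be the sum of the $d!$ basis tensors that order the elements of $P$. Set

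$$
\Psi(u,v)=\big(\sqrt{\beta_P}\,j_P^T(u\otimes v^\otimes)\big)_{|P|=d},
\qquad
Z^0=\sum_{|P|=d}\beta_P\,j_Pj_P^T .
$$

By (2),

$$
|f(u,v)^Tf(u',v')-\Psi(u,v)^T\Psi(u',v')|\le C\epsilon\|u\|_\infty\|u'\|_\infty .
\tag{C1}
$$

Integrating (C1) in both arguments against a signed measure $\omega$ shows that

$$
\int\Psi\,d\omega=0
\quad\Longrightarrow\quad
\Big|\int f\,d\omega\Big|\le C\sqrt\epsilon\int\|u\|_\infty\,d|\omega| .
\tag{C2}
$$

Since $\Psi$ is linear in $u$, Lemma 4 applies to each $f(\cdot,v)$ with $\delta=C\sqrt\epsilon$. We obtain

$$
f(u,v)=L(v)u+h(u,v),\qquad |h(u,v)|^2\le C\epsilon\ell^3\|u\|_\infty^2 .
\tag{C3}
$$

Now let $u$ be standard Gaussian and let $v$ be uniform. Define

$$
\hat f=\mathbf E\,f(u,v)(u\otimes v^\otimes)^T,\qquad
\hat h=\mathbf E\,h(u,v)(u\otimes v^\otimes)^T,\qquad
Z=\hat f^T\hat f-\hat h^T\hat h .
$$

The matrix $Z$ acts on $\mathbb R^m\otimes\mathbb R^{m^{d-1}}$ and has rank at most $2D$. Put $\eta=\epsilon\ell^{2r+2}$.

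### 4. Two estimates for $Z-Z^0$

**First estimate.** For every contraction $A$,

$$
|\langle Z-Z^0,A\otimes I\rangle|\le C\eta .
\tag{C4}
$$

Let $f_\perp=f-\hat f(u\otimes v^\otimes)$. By oddness, $f_\perp$ has only components of degree above $d$. On these components, $U_{1/2}-2^{-d}$ has multipliers of absolute value at least $2^{-d-1}$. The same operator annihilates $\Psi$, so (C2) and (A2) give $\|f_\perp\|_{L^2}^2\le C\epsilon\ell$.

Couple $u,u'$ by $A$, take $v'=v$, and average (C1). The cross terms between the multilinear part and $f_\perp$ vanish, because conditional expectation preserves multilinearity. Thus

$$
|\langle\hat f^T\hat f-Z^0,A\otimes I\rangle|\le C\epsilon\ell .
$$

Bessel's inequality and (C3) give $\|\hat h\|_2^2\le C\epsilon\ell^4$, which proves (C4).

**Second estimate.** If $W$ is symmetric and $\operatorname{Tr}_2W^2\preceq I$, then

$$
|\langle Z-Z^0,W\rangle|\le C\eta .
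\tag{C5}
$$

Fix $v,v'$ and consider

$$
F(u,u')=f(u,v)^Tf(u',v')-h(u,v)^Th(u',v')-\Psi(u,v)^T\Psi(u',v').
$$

By (C1) and (C3), $|F(u,u')|\le C\epsilon\ell^3\|u\|_\infty\|u'\|_\infty$. After substituting (C3), every remaining term is linear in at least one argument. Hence, for some functions $a,b$,

$$
F(u,u')=a(u)^Tu'+u^Tb(u').
$$

Let $X$ be any $m\times m$ matrix, and let $g,g'$ be independent standard Gaussians. Put $\tilde g=g+Xg'$ and $\tilde g'=g'+X^Tg$. We claim that

$$
\mathbf E\big[F(g,g')\,g^TXg'\big]
=\mathbf EF(g,\tilde g')+\mathbf EF(\tilde g,g')-\tfrac12\mathbf EF(\tilde g,\tilde g').
\tag{C6}
$$

Indeed, take a centered Gaussian pair with $\mathbf E\,uu^T=\Sigma\succ0$ and $\mathbf E\,uu'^T=Y$. Then

$$
\mathbf E\,a(u)^Tu'=\mathbf E\,a(u)^TY^T\Sigma^{-1}u .
$$

This is linear in $Y$ and does not depend on the covariance of $u'$. The three pairs on the right of (C6) have $Y=X$, $X$ and $2X$. The two terms containing $a(\tilde g)$ therefore cancel, and so do the two containing $b(\tilde g')$. What remains is $\mathbf E\,a(g)^TX^Tg+\mathbf E\,(Xg')^Tb(g')$, which equals the left side.

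It follows from (C6) that

$$
\big|\mathbf E[F(g,g')\,g^TXg']\big|
\le C\epsilon\ell^3\,\mathbf E\big(\|g\|_\infty^2+\|Xg'\|_\infty^2+\|X^Tg\|_\infty^2\big).
$$

Choose $X=X(v,v')$ by $u^TXu'=(u\otimes v^\otimes)^TW(u'\otimes v'^\otimes)$, and average over independent $v,v'$. The expectation inside the absolute value averages to $\langle Z-Z^0,W\rangle$.

Coordinate $i$ of $Xg'$, and likewise of $X^Tg$, is a polynomial of degree $2d-1$ with second moment $(\operatorname{Tr}_2W^2)_{ii}\le1$. By (A2), the right side averages to at most $C\epsilon\ell^{2d+2}$. This proves (C5).

### 5. Completion of the proof

Fix $s\ge1$, and apply Lemma 1(ii) to $Z$ with rank bound $2D$ and $\tau=4rD/s$. We have $(A\otimes I-W)Z=0$ and $\operatorname{Tr}_2W^2\preceq\tau I$. Thus (C4) and (C5) give

$$
\sum_{|P|=d}\beta_P\,j_P^T(A\otimes I-W)j_P
=\langle Z^0-Z,A\otimes I-W\rangle
\le C\eta(1+\sqrt\tau).
\tag{C7}
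$$

Every summand is nonnegative, because $W\preceq A\otimes I$.

Let $V_d$ be the set of qubits that have a coordinate $i$ with $A_{ii}<1/2$. Since $\operatorname{Tr}(I-A)\le s/(2r)$, we have $|V_d|\le s/r$. Two orderings of $P$ that agree after the first position are equal. Therefore, whenever $\operatorname{supp}P\not\subseteq V_d$,

$$
j_P^T(A\otimes I)j_P=(d-1)!\sum_{i\in P}A_{ii}\ge\tfrac12 .
$$

Let $\mathcal F_d$ be the set of strings with $|P|=d$ and $j_P^TWj_P>1/4$. The vectors $j_P$ are orthogonal with squared length $d!$, and $\operatorname{Tr}W\le2D$. Hence $|\mathcal F_d|\le8\,d!\,D$.

Each string of degree $d$ that is outside $\mathcal F_d$ and not supported in $V_d$ contributes at least $\beta_P/4$ to (C7). Taking the unions of the sets $V_d$ and $\mathcal F_d$ over $d=1,\dots,r$, we conclude that

$$
\theta(s,\,8r\,r!\,D)\le C\eta\Big(1+\sqrt{D/s}\Big).
$$

Multiply by $\sqrt{s/(8r\,r!\,D)}$ and maximize over $s\le8r\,r!\,D$. This gives $\mathcal E(8r\,r!\,D)\le C\eta$, which is (5). ∎

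## References

[1] H.-Y. Huang et al., Power of data in quantum machine learning, Nat. Commun. 12, 2631 (2021).

[2] J. M. Kübler, S. Buchholz and B. Schölkopf, The inductive bias of quantum kernels, NeurIPS (2021).

[3] K. Nakaji, H. Tezuka and N. Yamamoto, Deterministic and random features for large-scale quantum kernel machine, arXiv:2209.01958.

[4] N. Alon, Perturbed identity matrices have high rank: proof and applications, Combin. Probab. Comput. 18 (2009).

[5] S. Mahabadi, S. Silwal and T. Wagner, Random Fourier features in near-linear time, arXiv:2610.14751.

[6] K. G. Larsen and J. Nelson, Optimality of the Johnson–Lindenstrauss lemma, FOCS (2017).

[7] N. Alon and B. Klartag, Optimal compression of approximate inner products and dimension reduction, FOCS (2017).

[8] A. Hinrichs, J. Prochno and J. Vybíral, Gelfand numbers of embeddings of Schatten classes, arXiv:2011.06554.

[9] J. Prochno and M. Strzelecki, Approximation, Gelfand, and Kolmogorov numbers of Schatten class embeddings, arXiv:2103.13050.

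[10] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press (2014).

[11] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford, Uniform sampling for matrix approximation, ITCS (2015).

[12] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018).

[13] U. Haagerup and G. Pisier, Bounded linear operators between $C^*$-algebras, Duke Math. J. 71 (1993).

[14] U. Haagerup and M. Musat, On the best constants in noncommutative Khintchine-type inequalities, J. Funct. Anal. 250 (2007).

[15] T.-C. Lin, I. H. Kim and M.-H. Hsieh, A new operator extension of strong subadditivity of quantum entropy, Lett. Math. Phys. 113 (2023).

[16] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press (1989).

[17] N. J. Kalton, A remark on quasi-isometries, Proc. Amer. Math. Soc. 131 (2003).

[18] P. Enflo, J. Lindenstrauss and G. Pisier, On the "three space problem", Math. Scand. 36 (1975).
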